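# Q-Learning Follows the Parametric Simplex Path: Geometry and Exact Policy-Identification Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-value iteration can identify an optimal policy long before its values converge, because its slowest error is a constant shift. We determine when the same is true of asynchronous Q-learning. The main result describes the whole Q-learning trajectory as the discount factor $\gamma$ tends to one, in every finite communicating Markov decision process with a fixed exploring behavior policy. After a burn-in that does not grow with the horizon, each iterate is the optimal Q-function of a reward that moves along an explicit line segment. The greedy policies are therefore those of the parametric simplex method.

For generic rewards we obtain the policy-identification time with its exact leading constant, and we classify all power-law step sizes. With steps inversely proportional to visit counts, the identification time stays bounded as $\gamma\to1$. For every other rule, exactly one behavior policy has this property for all generic rewards, and it maximizes an entropy of the state-action distribution. Under any other behavior policy, an open set of rewards requires a time polynomial or exponential in $1/(1-\gamma)$.

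## 1 Introduction

Q-learning [2,3] is the sampled, asynchronous form of Q-value iteration (Q-VI). Its guarantees usually concern the distance to $Q^*$, and they deteriorate as $\gamma$ approaches one. A user of the algorithm, however, needs only an optimal greedy policy.

Lee [1] formalized this distinction through the practically optimal solution set (POSS) $\mathcal X^*$, which consists of the Q-functions with an optimal greedy policy. Under a mixing condition, Q-VI approaches the line
$$\mathcal X_1=Q^*+\operatorname{span}(\mathbf 1)\subset\mathcal X^*$$
quickly and then moves slowly along it. An experiment in [1] suggests that Q-learning has the same two stages. If so, its long convergence time would be largely irrelevant to the policy.

We prove that Q-learning does have two stages, but that the slow stage generally takes place away from $\mathcal X_1$. Let $w(s,a)$ be the effective speed at which the pair $(s,a)$ is updated. The fast stage equalizes the velocities of the entries of $Q$, which forces the Bellman residual to be proportional to $1/w$. From then on, up to a vanishing error in the reward,
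$$Q_k\ \text{ is the optimal Q-function of the reward }\ R+\lambda/w .$$
The scalar $\lambda$ decays to zero according to an explicit differential equation. Moving a linear objective along a line is the parametric, or shadow-vertex, simplex method [18]. Q-learning thus performs its pivots during the slow stage.

This description (Theorem 1) has three consequences.

1. It gives the exact asymptotic time of entrance into the POSS (Theorem 2).
2. It gives a necessary and sufficient condition for that time to be horizon-free (Theorem 3). The step size $1/(\text{visit count})$ is exponentially slow for values [4,5]. Up to constants, it is nevertheless the only power-law rule that is horizon-free for policies under every behavior policy.
3. Every parametric simplex path occurs. In particular, Q-learning can dwell on exponentially many policies (Theorem 4).

No scrambling, aperiodicity or span-contraction condition is used, and the decision process need not be unichain.

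## 2 Related work

The dependence of Q-learning on its step size was studied in [4,5]. Sharp horizon dependence of the value error is established in [6,7], and [8] bounds the tail of the last time a wrong action is greedy. Devraj and Meyn [9] trace the slow convergence to the constant direction and remove it by relative Q-learning. Horizon-free leading terms for the span error under uniform mixing appear in [10]. Our subject is the sequence of policies produced by the unmodified algorithm.

The closest results concern average reward. Borkar [12] showed that suitable count-based step sizes equalize update speeds, and this underlies the convergence of average-reward Q-learning [13,14]. Under a span-contraction assumption, Chen and Nanda [11] prove rates for count-based harmonic steps at $\gamma=1$. They also show that a common step size generally leads to the wrong limit. Both the distortion caused by unequal speeds and its remedy are therefore known at $\gamma=1$. For $\gamma<1$ the limit is correct and the distortion is transient. We determine how it disappears, which policies it produces, how long they last, and which sampling distributions avoid it.

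The proof uses Schweitzer's transformation for semi-Markov problems [15] and the residual bound of Cominetti, Soto and Vaisman [16]. Bounds of the latter kind were applied to average-reward Q-learning in [17]. Exponentially long parametric paths for general linear programs are classical [19], and our example uses tent-map folding as in [20]. Rényi entropy was proposed as an exploration objective in [21], and explicit pessimism was added to Q-learning in [22]. Both ideas arise below from the dynamics alone.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the infinity norm, $\mathbf 1$ for the all-ones vector, and $\operatorname{sp}(v)=\max v-\min v$. Powers and reciprocals of vectors are entrywise. Throughout, $\bar\gamma:=1-\gamma$.

### 3.2 Markov decision process

Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, and $n=|\mathcal S||\mathcal A|$ pairs $x=(s,a)$. The transition probabilities are $P(s'|x)$. The rewards $r(x,s')\in[0,1]$ have means $R(x)$. Define
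$$MQ(s)=\max_aQ(s,a),\qquad FQ=R+\gamma PMQ,\qquad \sigma(Q)=Q-FQ .$$
The fixed point of $F$ is $Q^*$. Since $Q=R+\sigma(Q)+\gamma PMQ$, every $Q$ is exactly the optimal Q-function of the reward $R+\sigma(Q)$.

Let $\pi_Q$ be the greedy policy of $Q$ under a fixed tie-breaking rule. The POSS is
$$\mathcal X^*=\{Q:\ Q^*(s,\pi_Q(s))=MQ^*(s)\text{ for all }s\}.$$

**Assumption 1.** The MDP is communicating. The samples $x_k=(s_k,a_k)$ form one trajectory of a fixed behavior policy that gives positive probability to every action.

Equivalently, the state-action chain is irreducible. Its stationary law is denoted by $d$. The diameter $D$ is the largest, over pairs of states, of the minimal expected time to go from one to the other. The occupancy polytope is
$$\mathcal P=\Big\{\mu\ge0:\ \sum_x\mu(x)=1,\quad \sum_a\mu(s',a)=\sum_x\mu(x)P(s'|x)\ \ \forall s'\Big\}.$$
Through $d$, behavior policies correspond bijectively to the strictly positive points of $\mathcal P$.

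### 3.3 Q-learning

At step $k$, only the visited entry changes:
$$Q_{k+1}(x_k)=Q_k(x_k)+\alpha_k\big(r(x_k,s_{k+1})+\gamma MQ_k(s_{k+1})-Q_k(x_k)\big).\tag{1}$$
We take $Q_0=c_0\mathbf 1/\bar\gamma$ with $c_0\in[0,1]$. This includes the zero and the optimistic initializations.

Let $\bar\alpha(m)=\kappa/(m_0+m)^\omega$, where $\omega\in(0,1]$, $m_0>0$ and $0<\kappa\le m_0^\omega$ are fixed. We consider two rules, each with a speed vector $w$.

- **Global rule:** $\alpha_k=\bar\alpha(k)$, and $w:=d$.
- **Local rule:** $\alpha_k=\bar\alpha(\#\{i<k:x_i=x_k\})$, and $w:=d^{1-\omega}$.

The clock and the slow time are
$$t_k=\sum_{i<k}\bar\alpha(i),\qquad \theta_k=\bar\gamma\,t_k .$$
The identification time is
$$K_{\rm id}=\inf\{K:\ Q_k\in\mathcal X^*\text{ for all }k\ge K\}.$$
The samples do not depend on $\gamma$, $r$ or $c_0$, so all these runs are defined on one sample path.

## 4 Parametric model of Q-learning

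### 4.1 Definitions

For $w\in(0,1]^n$, put $W=\operatorname{diag}(w)$, $\tau=1/w$, and
$$g(\lambda)=\max_{\mu\in\mathcal P}\langle\mu,R+\lambda\tau\rangle .\tag{2}$$
This function is convex and piecewise linear, with slopes in $[1,1/w_{\min}]$. Its inverse $\Lambda$ has slopes in $[w_{\min},1]$ and vanishes at the optimal gain $g(0)\in[0,1]$. Hence $|\Lambda|\le1$ on $[0,1]$.

Define the slow motion by
$$c'(\theta)=-\Lambda(c(\theta)),\qquad c(0)=c_0,\qquad \lambda(\theta):=\Lambda(c(\theta)).\tag{3}$$
Away from breakpoints, $\lambda'=-\lambda/g'(\lambda)$. Thus $\lambda(\theta)$ moves monotonically from $\lambda_0=\Lambda(c_0)$ to zero, and $|\lambda(\theta)|\ge|\lambda_0|e^{-\theta}$. The corresponding maximizers in (2) form the *parametric path*.

### 4.2 Policy cones

Let $\pi$ be a deterministic unichain policy with stationary state-action law $\mu^\pi$, and write $\Pi^\pi q(s)=q(s,\pi(s))$. For a reward vector $u\in\mathbb R^n$, the equation
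$$q+\langle\mu^\pi,u\rangle\mathbf 1=u+P\Pi^\pi q\tag{4}$$
determines $q$ up to a constant. The advantage $\Delta^\pi u(s,a):=q(s,a)-q(s,\pi(s))$ is linear in $u$. Set
$$\mathcal C_\pi=\{u:\ \Delta^\pi u(s,a)<0\text{ whenever }a\ne\pi(s)\}.$$
We call $u$ *regular* if it lies in one of these cones, and *flat* if $\langle\mu,u\rangle$ is constant on $\mathcal P$.

**Lemma 1 (Policy cones).**

1. The regular vectors form an open set whose complement lies in finitely many hyperplanes.
2. If $u$ is flat, then $\Delta^\pi u=0$ for every unichain $\pi$.
3. Let $\pi$ be unichain and $\mathcal K$ compact. Suppose that $\gamma$ is sufficiently close to one and $R+\sigma(Q)$ is sufficiently close to $\mathcal K$. If $\mathcal K\subset\mathcal C_\pi$, then $\pi$ is the only greedy policy of $Q$. If $\max\Delta^\pi u>0$ for all $u\in\mathcal K$, then $\pi$ is not greedy for $Q$.

*Proof.* See Appendix A.2.

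Taking $Q=Q^*$ shows that, if $R\in\mathcal C_{\pi^*}$, then $\pi^*$ is the unique optimal policy for all $\gamma$ near one.

## 5 Two-stage convergence

We begin with a deterministic finite-time estimate. It allows any samples, any step sizes in $[0,1]$, and any clock $0=t_0<t_1<\cdots\to\infty$. Set $Q(t)=Q_k$ on $[t_k,t_{k+1})$, and define the weighted counts
$$N_{x,s'}(t)=\sum_{k:\,t_{k+1}\le t}\alpha_k\,\mathbb 1\{x_k=x,\ s_{k+1}=s'\}.$$

**Definition 1.** The data are *$(w,\eta)$-equidistributed* on an interval if, for every $x$ and all $t\le t'\le t+1$ in that interval,
$$\sum_{s'}\big|N_{x,s'}(t')-N_{x,s'}(t)-(t'-t)w(x)P(s'|x)\big|\le\eta .$$

**Proposition 1 (Finite-time tracking).** Let the MDP be communicating, and let
$$L=\frac{D+1}{w_{\min}},\qquad 0<\delta\le\frac1{2400L},\qquad T=\delta^{-2},\qquad \bar\gamma\le\delta^5.\tag{5}$$
Suppose that the data are $(w,\delta^3/n)$-equidistributed on $[t_a,t_b]$, where $t_b=\infty$ is allowed. Let $\Sigma$ be the sum of the step sizes used up to time $t_a$, and put $t_c=t_a+T(2+\log_2(1+2\Sigma))$. Then, for $t_c\le t\le t_b-T$,
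$$\|W\sigma(Q(t))-\lambda(\bar\gamma t)\mathbf 1\|+\|\bar\gamma Q(t)-c(\bar\gamma t)\mathbf 1\|\le C\big(L\delta+\bar\gamma(\Sigma+t_c)\big),$$
where $C$ is an absolute constant.

*Proof.* See Appendix A.4.

The error does not grow with $t$, so the estimate covers the entire slow stage. The next lemma verifies its hypothesis.

**Lemma 2 (Equidistribution).** Under Assumption 1 and either rule of Section 3.3, almost surely the data are $(w,\eta_k)$-equidistributed on $[t_k,\infty)$, with $\eta_k=O(k^{-\omega/2}\sqrt{\log k})$.

*Proof.* See Appendix A.5.

From here on, Assumption 1 and one of the two rules are in force unless stated otherwise.

**Theorem 1 (Q-learning follows the parametric path).** Almost surely, for every $\varepsilon>0$ there are $k_\varepsilon<\infty$ and $\gamma_\varepsilon<1$ such that
$$\|\sigma(Q_k)-\lambda(\theta_k)\tau\|\le\varepsilon,\qquad \|\bar\gamma Q_k-c(\theta_k)\mathbf 1\|\le\varepsilon$$
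for all $k\ge k_\varepsilon$ and all $\gamma\in[\gamma_\varepsilon,1)$. The thresholds may depend on the sample path, but not on $r$ or $c_0$.

*Proof.* See Appendix A.6.

No relation between $k$ and $\gamma$ is required. In the following corollary, $o(1)$ refers to this joint limit.

**Corollary 1.** The following statements hold almost surely.

1. The distance to $\mathcal X_1$ satisfies
$$\operatorname{dist}_\infty(Q_k,\mathcal X_1)\ge\tfrac14|\lambda_0|e^{-\theta_k}\operatorname{sp}(\tau)-o(1).$$
If $w$ is constant and $R$ is regular, then $\operatorname{dist}_\infty(Q_k,\mathcal X_1)=o(1)$.
2. If $Q_0=0$, then the value of the greedy policy satisfies, at every state,
$$\bar\gamma\,V^{\pi_{Q_k}}(s)\ge\max_{\mu\in\mathcal P}\ \langle\mu,R\rangle\big(1-e^{-\theta_k/\langle\mu,\tau\rangle}\big)-o(1).$$

*Proof.* See Appendix A.7.

For regular $R$ and $c_0\ne g(0)$, the line $\mathcal X_1$ therefore attracts Q-learning in horizon-free time exactly when $w$ is constant. The second statement shows that zero initialization is implicitly pessimistic. The slow time needed to compete with $\mu$ depends only on the coverage $\sum_x\mu(x)/w(x)$ of that one comparator.

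## 6 Exact identification time of the POSS

Let $R\in\mathcal C_{\pi^*}$, and define
$$I=\{\lambda:\ R+\lambda\tau\in\mathcal C_{\pi^*}\}.$$
This is an open interval containing zero. If $\lambda_0\notin I$, let $\lambda^\dagger$ be the endpoint of $I$ between $0$ and $\lambda_0$, and set
$$\theta^\dagger=\int_{\lambda^\dagger}^{\lambda_0}\frac{g'(z)}{z}\,dz .\tag{6}$$
The integral is a finite sum. A vertex $\mu$ that is optimal while the parameter goes from $z$ to $z'$ contributes $\langle\mu,\tau\rangle\log(z/z')$. It is positive unless $\lambda_0=\lambda^\dagger$.

**Theorem 2 (Identification time).** Let $R$ be regular. The following statements hold almost surely as $\gamma\to1$.

1. If $\lambda_0\in I$, then $\limsup K_{\rm id}<\infty$.
2. If $\lambda_0\notin I$, then $(1-\gamma)\,t_{K_{\rm id}}\to\theta^\dagger$. When $\theta^\dagger>0$, this gives
$$K_{\rm id}\sim\left(\frac{(1-\omega)\theta^\dagger}{\kappa(1-\gamma)}\right)^{1/(1-\omega)}\quad(\omega<1),\qquad \log K_{\rm id}\sim\frac{\theta^\dagger}{\kappa(1-\gamma)}\quad(\omega=1).$$
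3. If $\lambda_0\notin I$ and $0<\theta'<\theta^\dagger$, then there is $k_0$ such that, for all $\gamma$ near one, $Q_k\notin\mathcal X^*$ at every $k\ge k_0$ with $\theta_k\le\theta'$.

*Proof.* See Appendix A.8.

By the third statement, the delay is systematic: after the burn-in, the greedy policy is wrong at every step until the last pivot is near.

## 7 Structural conditions for horizon-free identification

The behavior policy affects the order of the pivots only through $\tau$ modulo flat vectors. The next lemma shows that each such class arises exactly once.

**Lemma 3 (Behavior policies and objectives).** Let $\beta\in(0,1]$. Put $U(\mu)=\sum_x\log\mu(x)$ if $\beta=1$, and $U(\mu)=\sum_x\mu(x)^{1-\beta}/(1-\beta)$ otherwise. For every $v\in\mathbb R^n$, exactly one positive $d\in\mathcal P$ makes $d^{-\beta}-v$ flat. It is the maximizer of $U(\mu)-\langle\mu,v\rangle$ over $\mathcal P$.

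*Proof.* See Appendix A.9.

**Theorem 3 (Classification).** Fix the transition law, the behavior policy, the step-size rule and $c_0$. The following statements are equivalent.

1. For every regular reward, $\limsup_{\gamma\to1}K_{\rm id}<\infty$ almost surely.
2. The vector $1/w$ is flat.
3. One of the following holds:
   - the rule is local and $\omega=1$;
   - the rule is local, $\omega<1$, and $d$ is the unique maximizer of $\sum_x\mu(x)^\omega$ over $\mathcal P$;
   - the rule is global, and $d$ is the unique maximizer of $\sum_x\log\mu(x)$ over $\mathcal P$.

If these statements fail, then $\theta^\dagger>0$ on a nonempty open set of regular rewards.

*Proof.* See Appendix A.10.

For a local rule with $\omega<1$, the unique horizon-free behavior policy maximizes the Rényi entropy of order $\omega$. For the local rule with $\omega=1$, equation (3) gives $c(\theta)-g(0)=(c_0-g(0))e^{-\theta}$. If $c_0\ne g(0)$, halving the value error then takes $\exp(\Theta(1/\bar\gamma))$ samples, while identifying the policy takes $O(1)$ samples.

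Lemma 3 also shows that the slow stage can be as complicated as the parametric simplex method itself.

**Theorem 4 (Every parametric path occurs).** Let $Q_0=0$, and let the rule be global, or local with $\omega<1$. Suppose that a line meets the cones $\mathcal C_{\pi_1},\dots,\mathcal C_{\pi_m}$ in this order. Then there are a behavior policy, a reward, and intervals $J_1<\dots<J_m$ of positive length such that, almost surely and for all $\gamma$ near one,
$$\pi_{Q_k}=\pi_i\qquad\text{whenever }\theta_k\in J_i .$$
For every $j\ge1$, this occurs with $2^j$ distinct policies in an MDP with $2j+2$ states and two actions.

*Proof.* See Appendix A.11.

Finally, leaving the power-law family does not make global step sizes horizon-free.

**Proposition 2 (Arbitrary global schedules).** Consider one state and two actions with rewards $1$ and $3/4$. Let the first action be sampled with probability $p<1/4$, and let $Q_0=0$. For every deterministic sequence $\alpha_k\in(0,1]$, which may depend on $\gamma$,
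$$\Pr(Q_k\in\mathcal X^*)\le4p\qquad\text{for all }1\le k\le\frac1{4(1-\gamma)} .$$

*Proof.* See Appendix A.12.

## 8 Examples

Take the MDP of Proposition 2 with $p=1/5$ and $\kappa=m_0=1$. Equation (3) becomes $c'=\max_aw(a)(R(a)-c)$, and the maximizing action is the greedy one.

For a global rule, $w=(1/5,4/5)$. The wrong action is greedy until $c=2/3$, so $\theta^\dagger=\frac52\log3$. For the local rule with $\omega=1/2$, we have $w=(1,2)/\sqrt5$. The pivot occurs at $c=1/2$, so $\theta^\dagger=\frac{\sqrt5}2\log3$. Theorem 2 gives the following identification times.

| Step size | Global rule | Local rule |
|---|---|---|
| $(1+m)^{-1/2}$ | $\sim\frac{25}{16}(\log3)^2(1-\gamma)^{-2}$ | $\sim\frac5{16}(\log3)^2(1-\gamma)^{-2}$ |
| $(1+m)^{-1}$ | $3^{(5/2+o(1))/(1-\gamma)}$ | $O(1)$ |

The results also suggest why the experiment in [1] shows attraction to $\mathcal X_1$. Its behavior policy has the nearly uniform stationary state law $(80,94,79)/253$, so $w$ is nearly constant. Its runs also start close to $Q^*$, where $\lambda$ is already small.

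## 9 Conclusion

For long horizons, asynchronous Q-learning is a parametric simplex method whose auxiliary objective is the inverse update speed. This determines its greedy policies, the times of its pivots, and its entrance time into the POSS. Horizon-free identification for all regular rewards holds exactly when that objective is constant on the occupancy polytope.

The identification theorems are asymptotic in $\gamma$ for a fixed MDP and a fixed behavior policy. Proposition 1 is non-asymptotic, but we do not claim that its exponents are sharp. A bounded identification time can still be large as a function of the MDP.

## References

1. D. Lee. Beyond the Bellman fixed point: geometry and fast policy identification in value iteration. arXiv:2604.17457, 2026.
2. C. Watkins and P. Dayan. Q-learning. *Machine Learning* 8, 1992.
3. J. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16, 1994.
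4. C. Szepesvári. The asymptotic convergence-rate of Q-learning. *NIPS*, 1997.
5. E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *JMLR* 5, 2003.
6. G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research* 72, 2024.
7. Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.
8. S. Wang. Understanding the asymptotic transience of Q-learning via distributional expansion. arXiv:2611.14926, 2026.
9. A. Devraj and S. Meyn. Q-learning with uniformly bounded variance: large discounting is not a barrier to fast learning. arXiv:2002.10301.
10. S. Wang, J. Blanchet and P. Glynn. Optimal sample complexity of stable discounted Markov decision processes. arXiv:2302.07477.
11. Z. Chen and P. Nanda. From set convergence to pointwise convergence: finite-time guarantees for average-reward Q-learning with adaptive stepsizes. arXiv:2504.18743.
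12. V. Borkar. Asynchronous stochastic approximations. *SIAM J. Control Optim.* 36, 1998.
13. J. Abounadi, D. Bertsekas and V. Borkar. Learning algorithms for Markov decision processes with average cost. *SIAM J. Control Optim.* 40, 2001.
14. Y. Wan, H. Yu and R. Sutton. On convergence of average-reward Q-learning in weakly communicating Markov decision processes. Preprint, 2024.
15. P. Schweitzer. Iterative solution of the functional equations of undiscounted Markov renewal programming. *J. Math. Anal. Appl.* 34, 1971.
16. R. Cominetti, J. Soto and J. Vaisman. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* 199, 2014.
17. M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. *SIAM J. Control Optim.* 62, 2024.
18. S. Gass and T. Saaty. The computational algorithm for the parametric objective function. *Naval Res. Logist. Quart.* 2, 1955.
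19. K. Murty. Computational complexity of parametric linear programming. *Math. Programming* 19, 1980.
20. M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
21. C. Zhang, Y. Cai, L. Huang and J. Li. Exploration by maximizing Rényi entropy for reward-free RL framework. *AAAI*, 2021.
22. Y. Yan, G. Li, Y. Chen and J. Fan. The efficacy of pessimism in asynchronous Q-learning. *IEEE Trans. Inf. Theory* 69, 2023.
23. M. Puterman. *Markov Decision Processes.* Wiley, 1994.
24. T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR* 11, 2010.

## A Auxiliary statements and proofs

### A.1 Statement and proof of Lemma 4

The first two facts below are standard [23,24].

**Lemma 4.** Let the MDP be communicating.

1. If $q=u+\beta PMq$ with $0<\beta\le1$, then $\operatorname{sp}(q)\le(D+1)\operatorname{sp}(u)$.
2. For every $u$, the equation $q+\hat g\mathbf 1=u+PMq$ has a solution. In any solution, $\hat g=\max_{\mathcal P}\langle\mu,u\rangle$, and every stationary law of a greedy policy of $q$ attains this maximum.
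3. The iterates (1) lie in $[0,1/\bar\gamma]^n$, and $\|Q_k-Q_0\|\le\sum_{i<k}\alpha_i$.

*Proof of 1).* Let $v=Mq$ and $f=(\max v)\mathbf 1-v\ge0$. The equation at a maximal entry of $q$ gives $(1-\beta)\max v\le\max u$. Hence, for every action,
$$f(s)\le(1-\beta)\max v-u(s,a)+\beta Pf(s,a)\le\operatorname{sp}(u)+Pf(s,a).$$
Follow a policy that reaches a zero of $f$ in expected time at most $D$. This gives $f\le D\operatorname{sp}(u)$. Finally, $\operatorname{sp}(q)\le\operatorname{sp}(u)+\operatorname{sp}(v)$.

*Proof of 2).* The discounted optimal Q-functions of $u$ have bounded span by 1), and norm at most $\|u\|/\bar\gamma$. Subtract their minima and take a subsequential limit as $\gamma\to1$ to obtain a solution. For any solution and any $\mu\in\mathcal P$,
$$\hat g-\langle\mu,u\rangle=\sum_{s,a}\mu(s,a)\big(Mq(s)-q(s,a)\big)\ge0,$$
with equality when $\mu$ uses only greedy actions.

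*Proof of 3).* The box is preserved by (1). Within it, $|r-\bar\gamma MQ(s')|\le1$, so the updated entry lies in $[\min Q_k-\alpha_k,\max Q_k+\alpha_k]$. Since $Q_0$ is constant, induction gives the bound. ∎

### A.2 Proof of Lemma 1

*Proof of 1).* The cones are open. The recurrent classes of deterministic policies give finitely many stationary laws. Exclude the hyperplanes on which two distinct such laws have equal mean reward. Also exclude the sets $\{\Delta^\pi u(s,a)=0\}$ for unichain $\pi$ and $a\ne\pi(s)$. These are hyperplanes, because $u(s,a)$ has coefficient one.

For any remaining $u$, take $q$ from Lemma 4(2) and a greedy policy $\pi$. All recurrent classes of $\pi$ have mean reward $\hat g$, so there is only one. Then $q$ solves (4), and $\Delta^\pi u\le0$. The inequalities for $a\ne\pi(s)$ are strict by the choice of $u$.

*Proof of 2).* The polytope contains a positive point, so its affine hull is given by its equality constraints. A flat vector therefore has the form $u(s,a)=z+f(s)-Pf(s,a)$. Then $q(s,a)=f(s)$ solves (4).

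*Proof of 3).* Let $Q^\pi_\gamma[u]=(I-\gamma P\Pi^\pi)^{-1}u$. For unichain $\pi$, the Laurent expansion [23, Section 8.2] states that
$$Q^\pi_\gamma[u]-\langle\mu^\pi,u\rangle\mathbf 1/\bar\gamma\quad\text{converges to a solution of (4) as }\gamma\to1.\tag{7}$$
Thus the linear map $\Delta^\pi_\gamma$ giving the advantages of $Q^\pi_\gamma[u]$ converges to $\Delta^\pi$.

Put $u=R+\sigma(Q)$. If $\pi$ is greedy for $Q$, then $Q=Q^\pi_\gamma[u]$ and $\Delta^\pi_\gamma u\le0$. Conversely, suppose that $\Delta^\pi_\gamma u(s,a)<0$ for all $a\ne\pi(s)$. Then $Q^\pi_\gamma[u]$ solves the same Bellman equation as $Q$. The two coincide, and $\pi$ is the only greedy policy. Both claims follow by compactness. ∎

### A.3 Statement and proof of Lemma 5

We use the following theorem of [16]. Let $G$ be a nonexpansive self-map of a bounded convex set $\mathcal B$ in a normed space. If $v_0\in\mathcal B$, $0<h<1$ and $v_{j+1}=(1-h)v_j+hGv_j$, then
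$$\|Gv_j-v_j\|\le\frac{\operatorname{diam}\mathcal B}{\sqrt{\pi jh(1-h)}}.$$
For compact $\mathcal B\subset\mathbb R^n$, take $h=T/j$ and let $j\to\infty$. The solution of $\dot v=Gv-v$ then stays in $\mathcal B$ and satisfies
$$\|Gv(T)-v(T)\|\le\operatorname{diam}\mathcal B/\sqrt T.\tag{8}$$

Define the level $\ell(t)=\bar\gamma\min Q(t)\in[0,1]$.

**Lemma 5 (One block).** Assume (5), and let the data be $(w,\delta^3/n)$-equidistributed on $[t_\circ,t_\circ+T]$. Put $B=L+\operatorname{sp}Q(t_\circ)$. Then:

1. For $0\le t\le T$, we have $\operatorname{sp}Q(t_\circ+t)\le12B$ and
$$|\ell(t_\circ+t)-\ell(t_\circ)+\bar\gamma t\Lambda(\ell(t_\circ))|\le6\bar\gamma B.$$
2. $\|W\sigma(Q(t_\circ+T))-\Lambda(\ell(t_\circ+T))\mathbf 1\|\le600\delta B$.
3. $\operatorname{sp}Q(t_\circ+T)\le L+B/2$.

*Proof.* Shift time so that $t_\circ=0$. Write $\ell=\ell(0)$, $\lambda=\Lambda(\ell)$ and $\eta=\delta^3/n$.

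*The frozen operator.* Define
$$Gq=q+W(R-\ell\mathbf 1+PMq-q)+\lambda\mathbf 1 .$$
Since $w\le1$, this map is monotone. It commutes with constant shifts, so it is nonexpansive. Because $g(\lambda)=\ell$, Lemma 4(2) provides $q^\circ$ with
$$q^\circ+\ell\mathbf 1=R+\lambda\tau+PMq^\circ,$$
that is, $Gq^\circ=q^\circ$. We have $\operatorname{sp}(R+\lambda\tau)\le1+\operatorname{sp}(\tau)\le1/w_{\min}$. By Lemma 4(1), we may take $0\le q^\circ\le L$.

*A moving frame.* Let
$$y(t)=Q(t)-(\ell/\bar\gamma-\lambda t)\mathbf 1,\qquad Y=\sup_{[0,T]}\|y\|<\infty .$$
Direct substitution gives
$$\lambda\mathbf 1-W\sigma(Q(t))=Gy-y-\bar\gamma W(PMy-\lambda t\mathbf 1).\tag{9}$$
The last term has norm at most $\bar\gamma(Y+T)\le\delta^3(1+Y)$.

*The sampling error.* Fix $x$ and a window $(t',t'']$ of length at most one. Define two vectors indexed by $s'$:
$$f_{s'}(t)=r(x,s')+\gamma MQ(t)(s')-Q(t)(x),$$
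$$m_{s'}(t)=N_{x,s'}(t)-N_{x,s'}(t')-(t-t')w(x)P(s'|x).$$
Then $\|f\|\le1+2Y$ and $\|m\|_1\le\eta$. By (1) and integration by parts, the $x$-entry of $Q(t'')-Q(t')+\int_{t'}^{t''}W\sigma(Q)\,dt$ equals
$$\int_{(t',t'']}f(t-)\cdot dm(t)=f(t'')\cdot m(t'')-\sum_{t'<t\le t''}\big(f(t)-f(t-)\big)\cdot m(t).$$
Step $k$ changes $f$ by at most $2\alpha_k(1+2Y)$, and the step sizes in the window sum to at most $2n$. The display is therefore at most $5n\eta(1+2Y)\le10\delta^3(1+Y)$ in absolute value.

Together with (9), this gives
$$y(t)=y(0)+\int_0^t(Gy-y)\,dz+E(t),\qquad \|E(t)-E(z)\|\le\xi(1+t-z)\quad(z\le t),$$
where $E(0)=0$ and $\xi=11\delta^3(1+Y)$.

*Comparison with the exact flow.* Put
$$Z(t)=e^{-t}E(t)+\int_0^te^{-(t-z)}\big(E(t)-E(z)\big)\,dz .$$
Then $\|Z(t)\|\le\xi(2-e^{-t})\le2\xi$ and $Z(t)=E(t)-\int_0^tZ\,dz$. Hence $\tilde y=y-Z$ is absolutely continuous and satisfies $\dot{\tilde y}=Gy-\tilde y$.

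Let $\dot v=Gv-v$ with $v(0)=y(0)$. Nonexpansiveness yields
$$\|\tilde y(t)-v(t)\|\le\int_0^te^{-(t-z)}\big(\|\tilde y(z)-v(z)\|+2\xi\big)\,dz .$$
The function $2\xi t$ solves the corresponding equality, so Gronwall's lemma gives $\|\tilde y(t)-v(t)\|\le2\xi t$. Consequently,
$$\|y(t)-v(t)\|\le2\xi(1+T)\le44\delta(1+Y).$$

The ball of radius $B$ about $q^\circ$ contains $v(0)$ and is invariant under $G$, so $\|v\|\le2B$. Since $44\delta\le1/2$ and $B\ge1$, we obtain $1+Y\le6B$. This proves 1).

*The residual.* By (8) and the comparison above,
$$\|Gy(T)-y(T)\|\le2B\delta+2\cdot264\,\delta B=530\,\delta B .$$
The last term of (9) and the difference $|\Lambda(\ell(T))-\lambda|$ are each at most $\bar\gamma(Y+T)\le\delta B$. This proves 2).

It follows that $\operatorname{sp}(R+\sigma(Q(T)))\le(1+1200\delta B)/w_{\min}$. Lemma 4(1) then gives $\operatorname{sp}Q(T)\le L(1+1200\delta B)\le L+B/2$, which is 3). ∎

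### A.4 Proof of Proposition 1

Consider the grid points $z_j=t_a+jT\le t_b$, and put $B_j=L+\operatorname{sp}Q(z_j)$. Lemma 4(3) gives $B_0\le L+2\Sigma$, and Lemma 5(3) gives $B_{j+1}\le2L+B_j/2$. Hence
$$B_j\le4L+2^{1-j}\Sigma .$$
Let $J=\lceil\log_2(1+2\Sigma)\rceil$. Then $B_j\le5L$ for $j\ge J$, and $z_J+T\le t_c$. By Lemma 5(1), $\operatorname{sp}Q(t)\le60L$ on $[z_J,t_b-T]$. Applying Lemma 5(2) on $[t-T,t]$ gives
$$\|W\sigma(Q(t))-\Lambda(\ell(t))\mathbf 1\|\le600\cdot61\,L\delta,\qquad t_c\le t\le t_b-T.\tag{10}$$

It remains to compare $\ell$ with $c$. Let $e_j=|\ell(z_j)-c(\bar\gamma z_j)|$. Before $t_a$ the level moves by at most $\bar\gamma\Sigma$, and in block $j$ it moves by at most $\bar\gamma(6B_j+T)$. Since $24L\le T$ and $|c'|\le1$,
$$e_J\le\bar\gamma(25\Sigma+3t_c).$$

Put $h=\bar\gamma T\le\delta^3$. The map $c\mapsto c-h\Lambda(c)$ is $(1-hw_{\min})$-Lipschitz, and one Euler step for (3) has error at most $h^2$. For $j\ge J$, Lemma 5(1) therefore gives
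$$e_{j+1}\le(1-hw_{\min})e_j+30L\bar\gamma+h^2 .$$
Summing the geometric series,
$$e_j\le e_J+\frac{30L\delta^2+\delta^3}{w_{\min}}\le e_J+L\delta .$$
Between grid points the error increases by at most $2h+30L\bar\gamma\le\delta$. The proposition follows from this bound, (10), the Lipschitz property of $\Lambda$, and $\|\bar\gamma Q(t)-\ell(t)\mathbf 1\|\le60L\bar\gamma$. ∎

### A.5 Proof of Lemma 2

The transitions $(x_i,s_{i+1})$ of positive probability form a finite irreducible Markov chain. Fix one such transition $(x,s')$, and let $S_{k,j}$ be its number of occurrences at steps $k,\dots,j-1$, minus $(j-k)d(x)P(s'|x)$.

The Poisson equation of the chain writes $S_{k,j}$ as a sum of bounded martingale differences plus a bounded remainder. By Azuma's inequality, for a sufficiently large constant $C_1$,
$$\Pr\Big(|S_{k,j}|>C_1\sqrt{(j-k)\log(j+1)}\Big)\le2(j+1)^{-3}.$$
These probabilities are summable over $k<j$. By the Borel–Cantelli lemma, almost surely
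$$|S_{k,j}|=O\Big(\sqrt{(j-k)\log(j+1)}\Big)\quad\text{uniformly in }k<j.\tag{11}$$

A clock window of length at most one starting in $[t_k,t_{k+1})$ contains steps $k,\dots,j-1$ with $j-k=O(k^\omega)$. Its length is $t_j-t_k+O(k^{-\omega})$. Since $\bar\alpha$ decreases, summation by parts and (11) give
$$\sum_{i=k}^{j-1}\bar\alpha(i)\mathbb 1\{x_i=x,\ s_{i+1}=s'\}=(t_j-t_k)d(x)P(s'|x)+O\big(k^{-\omega/2}\sqrt{\log k}\big).$$
This proves the claim for the global rule.

For the local rule, (11) shows that, at visits to $x$,
$$\alpha_i=d(x)^{-\omega}\bar\alpha(i)\big(1+O(\sqrt{\log i/i})\big).$$
Substitution replaces $d(x)$ by $d(x)^{1-\omega}$ and preserves the order of the error. ∎

### A.6 Proof of Theorem 1

Fix a sample path on which Lemma 2 holds. Choose $\delta\le1/(2400L)$ with $CL\delta\le w_{\min}\varepsilon/2$. Choose $t_a$ so that the data are $(w,\delta^3/n)$-equidistributed on $[t_a,\infty)$.

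The resulting $\Sigma$ and $t_c$ do not depend on $\gamma$, $r$ or $c_0$. Take $k_\varepsilon$ with $t_{k_\varepsilon}\ge t_c$. Take $\gamma_\varepsilon$ so that $\bar\gamma\le\delta^5$ and $C\bar\gamma(\Sigma+t_c)\le w_{\min}\varepsilon/2$ for $\gamma\ge\gamma_\varepsilon$. Proposition 1 gives both inequalities. ∎

### A.7 Proof of Corollary 1

*Proof of 1).* Since $\sigma(Q)=(Q-Q^*)-\gamma P(MQ-MQ^*)$,
$$\operatorname{sp}\sigma(Q)\le2\operatorname{sp}(Q-Q^*)=4\operatorname{dist}_\infty(Q,\mathcal X_1).$$
Theorem 1 and $|\lambda(\theta)|\ge|\lambda_0|e^{-\theta}$ give the lower bound.

Suppose that $w$ is constant and $R\in\mathcal C_{\pi^*}$. Then $\operatorname{sp}\sigma(Q_k)=o(1)$, and $\pi^*$ is eventually greedy by Lemma 1. Hence $Q_k-Q^*=Q^{\pi^*}_\gamma[\sigma(Q_k)]$, whose span is $O(\operatorname{sp}\sigma(Q_k))$ by (7).

*Proof of 2).* Here $\lambda(\theta)\le0$, so $\max\sigma(Q_k)\le o(1)$. For $\pi=\pi_{Q_k}$, the vector $MQ_k$ is the value of $\pi$ under the reward $R+\sigma(Q_k)$. Thus $\bar\gamma V^\pi(s)\ge c(\theta_k)-o(1)$.

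For $\mu\in\mathcal P$, equation (2) gives $c\ge\langle\mu,R\rangle+\lambda\langle\mu,\tau\rangle$. Therefore
$$c'=-\lambda\ge\frac{\langle\mu,R\rangle-c}{\langle\mu,\tau\rangle}.$$
Integrating from $c(0)=0$ proves the claim. ∎

### A.8 Proof of Theorem 2

For $\gamma$ near one, $Q_k\in\mathcal X^*$ means $\pi_{Q_k}=\pi^*$. If $\lambda_0\in I$, the segment from $R+\lambda_0\tau$ to $R$ is a compact subset of $\mathcal C_{\pi^*}$. Theorem 1 and Lemma 1(3) then give statement 1.

Otherwise, $\lambda'=-\lambda/g'(\lambda)$ shows that $\lambda(\theta^\dagger)=\lambda^\dagger$. Let $\theta'>\theta^\dagger$. The segment from $R+\lambda(\theta')\tau$ to $R$ is compact in $\mathcal C_{\pi^*}$, and $\theta_k\ge\theta'$ forces $k\to\infty$ as $\gamma\to1$. Hence, for $\gamma$ near one, $Q_k\in\mathcal X^*$ whenever $\theta_k\ge\theta'$.

Now let $0<\theta'<\theta^\dagger$. Some entry of $\Delta^{\pi^*}(R+\lambda\tau)$ is negative at $0$ and vanishes at $\lambda^\dagger$. It is affine in $\lambda$, so it is positive on the closed interval between $\lambda(\theta')$ and $\lambda_0$. Theorem 1 and Lemma 1(3) give statement 3.

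Since $\theta_{k+1}-\theta_k\le\bar\gamma$, the two conclusions imply $\theta_{K_{\rm id}}\to\theta^\dagger$. The displayed formulas follow from $t_k\sim\kappa k^{1-\omega}/(1-\omega)$ for $\omega<1$, and $t_k\sim\kappa\log k$ for $\omega=1$. ∎

### A.9 Proof of Lemma 3

The objective is upper semicontinuous and strictly concave where finite, so it has a unique maximizer on $\mathcal P$. This maximizer is positive. Indeed, at a point with a zero entry, either $U=-\infty$ or the derivative toward a positive point of $\mathcal P$ is $+\infty$.

A positive point lies in the relative interior of $\mathcal P$. It is therefore the maximizer exactly when the gradient $d^{-\beta}-v$ is orthogonal to $\mathcal P-\mathcal P$, that is, flat. ∎

### A.10 Proof of Theorem 3

For the local rule with $\omega=1$, the vector $\tau=\mathbf 1$ is flat. In the other cases, apply Lemma 3 with $v=0$ and with $\beta=1-\omega$ or $\beta=1$. This proves that statements 2 and 3 are equivalent.

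If $\tau$ is flat, then $I=\mathbb R$ by Lemma 1(2). Theorem 2 gives statement 1.

Suppose that $\tau$ is not flat. Choose $\rho\in(0,1)\setminus\{c_0\}$. Let $z$ have the sign of $\rho-c_0$ and be so small that $R=\rho\mathbf 1+z\tau\in(0,1)^n$. For this reward $g(-z)=\rho$, while $g(\lambda_0)=c_0$. Since $g$ increases, $z+\lambda_0$ and $z$ have opposite signs.

Thus one of the objectives $R$ and $R+\lambda_0\tau$ is maximized where $\langle\mu,\tau\rangle$ is largest, and the other where it is smallest. These faces of $\mathcal P$ are disjoint. The number $\lambda_0$ depends continuously on $R$, and a small change of objective cannot make a non-optimal vertex optimal. The two optimal faces therefore remain disjoint on a neighborhood of $R$.

By Lemma 1(1), the regular rewards in this neighborhood form a nonempty open set. For such a reward, $\lambda_0\in\bar I$ would give $\Delta^{\pi^*}(R+\lambda_0\tau)\le0$. By Lemma 4(2), $\mu^{\pi^*}$ would then lie in both faces, which is impossible. Hence $\theta^\dagger>0$, and statement 1 fails by Theorem 2. ∎

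### A.11 Proof of Theorem 4

Parametrize the line so that $u+z_iv\in\mathcal C_{\pi_i}$ with $z_1<\dots<z_m<0$. By Lemma 3, choose the behavior policy so that $\tau-v$ is flat. Let $R=\frac12\mathbf 1+\zeta u$ with $\zeta>0$ small.

Then $R\in[1/4,3/4]^n$ and $\lambda_0\le-w_{\min}/4<\zeta z_1$. The parameter $\lambda(\theta)$ therefore passes through $\zeta z_1,\dots,\zeta z_m$ in order, at positive slow times. By Lemma 1(2),
$$\Delta^{\pi_i}(R+\zeta z_i\tau)=\zeta\,\Delta^{\pi_i}(u+z_iv).$$
Choose small disjoint compact intervals $J_i\subset(0,\infty)$ around these times. Theorem 1 and Lemma 1(3) prove the first claim.

For the second claim, take states $s_i,s_i'$ for $0\le i\le j$, with the following transitions and line of rewards indexed by $z$.

- At $s_i$ with $i\ge1$, the two actions lead to $s_{i-1}$ and $s_{i-1}'$, respectively, with reward $0$.
- At $s_i'$ with $i\ge1$, both actions lead uniformly to $\{s_{i-1},s_{i-1}'\}$. Their rewards are $4^{-i}$ and $4^{-i}-1$.
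- At $s_0$ and $s_0'$, both actions lead uniformly to $\{s_j,s_j'\}$. Their rewards are $z$ and $z-1$ at $s_0$, and $0$ and $-1$ at $s_0'$.

This MDP is communicating, and every policy is unichain. Take $q$ from Lemma 4(2), and put $e_i=4^i(Mq(s_i)-Mq(s_i'))$. The optimality equation gives
$$e_0=z,\qquad e_i=2|e_{i-1}|-1 .$$
The greedy action at $s_i$ is determined by the sign of $e_{i-1}$. The map $e\mapsto2|e|-1$ sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. Hence all $2^j$ strict sign patterns of $(e_0,\dots,e_{j-1})$ occur for $z\in(-1,1)$. Each gives a different, unique greedy policy, so the line meets $2^j$ cones. ∎

### A.12 Proof of Proposition 2

For $i\le1/(4\bar\gamma)$, Lemma 4(3) gives $0\le\bar\gamma\max Q_i\le1/4$. Put $y_i=Q_i(1)-Q_i(2)+\frac12$. Substitution in (1) gives
$$y_{i+1}\le(1-\alpha_i)y_i+\alpha_i\,\mathbb 1\{a_i=1\}\Big(\tfrac32+(y_i-\tfrac12)^+\Big).$$
Let $\varphi_i=\prod_{l<i}(1-\alpha_l)$ and $X_i=(y_i-\varphi_i/2)^+$. Then $X_0=0$ and $(y_i-\frac12)^+\le X_i$. The action $a_i$ is independent of the past, so
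$$\mathbb EX_{i+1}\le(1-\alpha_i)\mathbb EX_i+p\alpha_i\big(\tfrac32+\mathbb EX_i\big).$$
Since $2p\le1/2$, induction gives $\mathbb EX_i\le2p(1-\varphi_i)$.

The event $Q_k\in\mathcal X^*$ requires $y_k\ge1/2$, and hence $X_k\ge(1-\varphi_k)/2>0$. By Markov's inequality, its probability is at most $4p$. ∎
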